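# Exactly optimal fuzzy memory: the best linear memory for forecasting relaxational Gaussian signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with few memory nodes has to choose what to store before it knows the signal or what it will be asked to predict. We score a memory by the largest factor, over all square-integrable functions of the future, by which it inflates the mean squared forecast error relative to the entire past. For stationary Gaussian signals whose prediction kernel is a positive mixture of exponentials with rates in a given interval, we minimize the worst-case factor exactly over all sets of $N$ linear functionals of the past. The unique optimum is a bank of leaky integrators, whose rates approach a geometric progression away from the ends of the interval. Thus the ability to update in real time and the scale-free spacing both follow from optimality. An infinite geometric ladder with one node per octave and component has a factor below $1+3\times10^{-6}$ for every Gaussian signal, of any dimension, whose covariance is a positive mixture of decaying exponentials. For the spectrum $|\omega|^{-2d}$ with $0<d<1/2$, the ladder is exactly optimal at every node density among linear memories that are periodic in logarithmic time, including those tuned to $d$.

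## 1. Introduction

A forecaster that cannot keep its whole history has to summarize it. If it knew the statistics of the signal and the quantity to be predicted, it could design the summary for that task. A general purpose learner knows neither. Which $N$ numbers should it keep?

Shankar and Howard [1] proposed a bank of leaky integrators with geometrically spaced rates, which holds a fuzzy record of exponentially long timescales. Their argument for optimality has three limitations. It uses a heuristic measure of predictive information, it assumes weak long range correlations, and it compares only memories that average over bins. Since bin averages cannot be updated from their own contents, the leaky integrators enter afterwards as a self-sufficient substitute. Later work has found orders of approximation for particular kernels and signals [2,3]. Such rates do not identify the best memory.

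Here we identify it for Gaussian signals driven by mixtures of relaxations, allowing every linear summary of the past to compete. We show that (i) any $N$-node linear memory is matched or beaten in the worst case by a bank of at most $N$ leaky integrators, (ii) for a given interval of rates exactly one bank is optimal, and its performance has a closed form, and (iii) for power-law signals the geometric ladder is exactly optimal among linear memories periodic in logarithmic time. These statements hold for every number or density of nodes, and they cover all forecast horizons at once.

Section 2 defines the price of a memory and solves the minimax problem for $N$ nodes. Section 3 removes the bounds on the timescales and treats the infinite ladder. Section 4 compares the optimum with shift registers and bin averages, and section 5 discusses earlier work and what remains open. Throughout, the nodes are noiseless and the readout is the best one for the signal at hand. Only the memory is chosen in advance.

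## 2. Optimal use of $N$ nodes

Let $X$ be a real, centered, stationary Gaussian signal in continuous time, possibly containing white noise. Its spectral density satisfies $\int S(\omega)(1+\omega^2)^{-1}d\omega<\infty$. Take the present to be time $0$ and write $X(f)=\int f(t)X(-t)\,dt$, so that positive $t$ measures age. With $\hat f(s)=\int f(t)e^{-st}dt$,

$$\operatorname{Var}X(f)=\int|\hat f(i\omega)|^2S(\omega)\frac{d\omega}{2\pi}.$$

The leaky integrator with rate $s$ and its counterpart in the future are

$$\mathbf t(s)=\int_0^\infty e^{-st}X(-t)\,dt,\qquad \mathbf y(s)=\int_0^\infty e^{-st}X(t)\,dt .$$

Their closed spans over $s>0$ are the past $\mathcal P$ and the future $\mathcal F$. We write $H^2$ for the Laplace transforms of $L^2(0,\infty)$, and $\|\cdot\|_2$ for the ordinary norm of either space.

A linear memory is a closed subspace $M\subset\mathcal P$. Let $e_M(Y)=E(Y-E[Y|M])^2$. The **price** $R(M,S)$ is the least $R$ such that

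$$e_M(Y)\le R\,e_{\mathcal P}(Y) \tag{1}$$

for every square-integrable function $Y$ of the future.

It suffices to check eq. (1) for linear targets $Y\in\mathcal F$. Suppose it holds for these with $R=1/(1-\gamma^2)$. The residuals $Y-E[Y|M]$ and the space $\mathcal P\ominus M$ are jointly independent of $M$, and all correlations between them are at most $\gamma$. Gebelein's theorem says that nonlinear functions of two jointly Gaussian spaces cannot be more correlated than linear ones [4, ch. 10]. Applied conditionally on $M$, it gives $e_M-e_{\mathcal P}\le\gamma^2e_M$ for every target, which is eq. (1).

We next describe what the learner knows about the signal. For a nonempty compact set of rates $\Sigma\subset(0,\infty)$, let $\mathcal C(\Sigma)$ consist of the spectra with

$$S(\omega)^{-1}=Q_0+\int_\Sigma\frac{\omega^2}{\omega^2+\lambda^2}\,d\nu(\lambda), \tag{2}$$

where $Q_0>0$ and $\nu$ is a finite positive measure. This class contains every autoregression

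$$X(\tau)=\text{white noise}+\int_0^\infty k(t)X(\tau-t)\,dt,\qquad k(t)=\int_\Sigma e^{-\lambda t}dm(\lambda), \tag{3}$$

with $m\ge0$ and $\int k<1$. Indeed, with $A=1-\hat k$, partial fractions put $|A(i\omega)|^2$ in the form (2), with $Q_0=A(0)^2$ and $d\nu=2\lambda^{-1}A(\lambda)\,dm$. Taking $dm\propto\lambda^d d\lambda$ gives, over the timescales covered by $\Sigma$, the kernel $t^{-1-d}$ considered in [1]. Our lower bounds use only signals of the form (3), so Theorem 1 below also holds for this family.

An $N$-node memory stores $X(f_1),\dots,X(f_N)$ for arbitrary fixed kernels $f_j\in L^2(0,\infty)$. We identify it with the span of its kernels and put

$$R(M,\Sigma)=\sup_{S\in\mathcal C(\Sigma)}R(M,S).$$

The memory is **self-sufficient** if its state obeys a stable linear differential equation with constant coefficients, driven by $X$. It is then described by a conjugation-invariant list of rates $s_j$ with $\operatorname{Re}s_j>0$. A rate listed $m$ times contributes the kernels $t^le^{-s_jt}$, $0\le l<m$. Define

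$$B(s)=\prod_j\frac{s-s_j}{s+\bar s_j}.$$

When all the rates are real we call the memory a **bank** of leaky integrators.

The answer involves the increasing function

$$\kappa(h)=\prod_{n\ge1}\tanh^2\frac{(2n-1)h}{4}
=2q^{1/4}\prod_{n\ge1}\left(\frac{1+q^{2n}}{1+q^{2n-1}}\right)^2,\qquad q=e^{-2\pi^2/h}. \tag{4}$$

The two forms agree by Jacobi's imaginary transformation, and the second gives $\kappa(h)^2\le4e^{-\pi^2/h}$.

**Theorem 1.**

*(a) Every self-sufficient memory with finitely many nodes has*
$$R(M,\Sigma)=\frac1{1-\max_\Sigma B^2}.$$

*(b) For every $N$-node linear memory $M$ there is a bank $M'$ with at most $N$ nodes such that $R(M',\Sigma)\le R(M,\Sigma)$ for all $\Sigma$ simultaneously.*

*(c) Let $0<a<b$, and let $K$ and $K'$ be the complete elliptic integrals of moduli $\sqrt{1-a^2/b^2}$ and $a/b$. Over all $N$-node linear memories,*
$$\min_M R(M,[a,b])=\frac1{1-\kappa(h)^2},\qquad h=\frac{\pi K}{2NK'}.$$
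*The only minimizer is the bank with rates*
$$s_j=b\,\operatorname{dn}\!\left(\frac{(2j-1)K}{2N},\sqrt{1-a^2/b^2}\right),\qquad j=1,\dots,N. \tag{5}$$

### 2.1 Deriving the price of a self-sufficient memory

We first express the price in terms of the histories that the memory cannot see. For $S\in\mathcal C(\Sigma)$, give $L^2(\mathbb R)$ the equivalent inner product

$$\langle x,y\rangle=\int\overline{\hat x(i\omega)}\,S(\omega)^{-1}\hat y(i\omega)\frac{d\omega}{2\pi},$$

with norm $\|\cdot\|$. Call $x\in L^2(0,\infty)$ *invisible* if $\int fx=0$ for every kernel $f$ of $M$. We claim that

$$R(M,S)=\frac1{1-\gamma^2},\qquad \gamma=\sup\frac{|\langle x,y\rangle|}{\|x\|\|y\|}, \tag{6}$$

where $x$ is invisible and $y\in L^2(-\infty,0)$.

The standard deviation of $X(g)$ is the norm dual to $\|\cdot\|$. The distance from $X(g)$ to a subspace is therefore the norm of $g$ on the annihilator of that subspace. For $g\in L^2(-\infty,0)$ this gives

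$$e_M(X(g))=\sup_{x,y}\frac{(\int gy)^2}{\|x+y\|^2},\qquad e_{\mathcal P}(X(g))=\sup_y\frac{(\int gy)^2}{\|y\|^2}.$$

Since $\|x+y\|^2\ge(1-\gamma^2)\|y\|^2$, the upper bound in eq. (6) follows. Conversely, take a pair $x,y$ with correlation $\gamma'$, and choose $g$ so that $\int gy'=\langle y,y'\rangle$ for all $y'\in L^2(-\infty,0)$. Then $e_{\mathcal P}=\|y\|^2$, while rescaling $x$ gives $e_M\ge\|y\|^2/(1-\gamma'^2)$. This proves the claim.

By eq. (2), $S^{-1}$ is a constant minus the Fourier transform of $\int\frac\lambda2e^{-\lambda|t|}d\nu$. For $x,v\in L^2(0,\infty)$ and the reflection $\check v(t)=v(-t)$, it follows that

$$-\langle x,\check v\rangle=H(x,v):=\int_\Sigma\frac\lambda2\,\hat x(\lambda)\hat v(\lambda)\,d\nu(\lambda).$$

The form $H$ is positive semidefinite. Reflection preserves the norm, so $H(v,v)\le\|v\|^2$.

For a self-sufficient memory, $x$ is invisible exactly when $\hat x$ vanishes at the rates, with multiplicity. Equivalently, $\hat x=B\hat x_0$ with $\hat x_0\in H^2$. Because $|B|=1$ on the imaginary axis, $\|x_0\|=\|x\|$. Consequently

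$$H(x,v)^2\le H(x,x)H(v,v)\le\max_\Sigma B^2\cdot H(x_0,x_0)H(v,v)\le\max_\Sigma B^2\cdot\|x\|^2\|v\|^2 .$$

Thus $\gamma\le\max_\Sigma|B|$, however the relaxations are mixed.

To approach equality, fix $\beta\in\Sigma$ and $0<\alpha<\beta$. The kernel $k(t)=(\beta-\alpha)e^{-\beta t}$ in eq. (3) gives

$$S_{\alpha\beta}(\omega)=\frac{\omega^2+\beta^2}{\omega^2+\alpha^2},\qquad \nu=(1-\alpha^2/\beta^2)\delta_\beta. \tag{7}$$

Put $r=(\beta-\alpha)/(\beta+\alpha)$, $v=e^{-\alpha t}$ and $\hat x=B\hat v$. Then $\|x\|^2=\|v\|^2=1/(2\beta)$ and $H(x,v)=rB(\beta)/(2\beta)$. Hence $\gamma\ge r|B(\beta)|$, and letting $\alpha\to0$ proves (a).

### 2.2 Replacing an arbitrary memory by leaky integrators

Now let $M$ be any $N$-node memory. Define

$$V=\{\psi\in L^2(0,\infty):\ \psi\text{ is absolutely continuous and }\psi'\in M\}.$$

Differentiation is injective on $V$, so $\dim V\le N$. We first show that for every $\beta\in\Sigma$,

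$$R(M,\Sigma)\ge1+\min_{\psi\in V,\ \psi(0)=1}\frac{\|\psi'+\beta\psi\|_2^2}{2\beta}, \tag{8}$$

where an empty minimum is infinite.

Use the signal (7) and the target $\mathbf y(\beta)$. The error of the forecast $X(f)$ is the squared norm, on the imaginary axis, of

$$\left(\frac1{\beta-s}-\hat f(s)\right)\frac{s+\beta}{s+\alpha}=\frac{1+r}{\beta-s}+E(s),\qquad E(s)=\frac{r-(s+\beta)\hat f(s)}{s+\alpha}.$$

The two terms are orthogonal, because $E\in H^2$. With the whole past we can make $E=0$, so $e_{\mathcal P}=(1+r)^2/(2\beta)$. If $f_\alpha$ is the best kernel in $M$ and $E_\alpha$ the corresponding function, then

$$R(M,\Sigma)\ge1+\frac{2\beta}{(1+r)^2}\|E_\alpha\|_2^2 .$$

Suppose the left side is finite. Since $\|re^{-\beta t}-f_\alpha\|_2\le\|E_\alpha\|_2$, the $f_\alpha$ stay bounded in the finite-dimensional space $M$. Along a sequence $\alpha\to0$ they converge to some $f\in M$. The $E_\alpha$ are bounded in $H^2$ and converge pointwise in the right half-plane to $E_0=(1-(s+\beta)\hat f)/s$. Therefore $E_0\in H^2$ and $R(M,\Sigma)\ge1+\frac\beta2\|E_0\|_2^2$.

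The function $\psi(t)=1-\beta\int_0^tf$ has Laplace transform $E_0+\hat f\in H^2$, so $\psi\in V$. Moreover, $E_0$ is the transform of $\psi+\psi'/\beta$. This proves eq. (8).

If every $\psi\in V$ vanishes at $0$, the price is always infinite and (b) is trivial. Otherwise choose an orthonormal basis $\psi_j$ of $V$ with $\int\psi_j'\psi_l'=\theta_j\delta_{jl}$, where $\theta_j>0$. When $\psi(0)=1$,

$$\|\psi'+\beta\psi\|_2^2=\|\psi'\|_2^2+\beta^2\|\psi\|_2^2-\beta. \tag{9}$$

By Cauchy–Schwarz, the minimum of this expression is $\beta/w(\beta)-\beta$, where

$$w(\beta)=\sum_j\frac{\psi_j(0)^2\,\beta}{\beta^2+\theta_j}.$$

In particular $0<w\le1$ for all $\beta>0$, and eq. (8) becomes

$$R(M,\Sigma)\ge\frac1{1-\max_\Sigma\Theta},\qquad \Theta=\frac{1-w}{1+w}. \tag{10}$$

The rational function $w$ has even degree $2n\le2N$. It has positive real part in the right half-plane, is imaginary on the imaginary axis, and vanishes at infinity. Hence $\Theta$ is a Blaschke product of degree $2n$, with real coefficients and $\Theta(\infty)=1$.

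Since $\Theta\ge0$ on the positive axis, its real zeros have even multiplicity. All its zeros therefore fall into pairs $\zeta_j,\bar\zeta_j$, and for $\beta>0$,

$$\Theta(\beta)=\prod_{j=1}^n\frac{\beta^2+|\zeta_j|^2-2\beta\operatorname{Re}\zeta_j}{\beta^2+|\zeta_j|^2+2\beta\operatorname{Re}\zeta_j}\ \ge\ \prod_{j=1}^n\left(\frac{\beta-|\zeta_j|}{\beta+|\zeta_j|}\right)^2. \tag{11}$$

Let $M'$ be the bank with rates $|\zeta_j|$, which do not depend on $\Sigma$. Part (a) and eqs. (10) and (11) prove (b).

### 2.3 Deriving the optimal rates

It remains to minimize $\max_{[a,b]}|B|$ over $N$ positive rates. Zolotarev's theorem states that the minimum is $\kappa(\pi K/(2NK'))$ and that it is attained only by the list (5); see [5], and [6] for the product formula. Together with (a) and (b), this gives the value in (c).

For uniqueness, suppose $M$ attains this value. The bank in eq. (11) must have $n=N$, since an extra factor would strictly reduce its maximum. Its rates are therefore those of eq. (5). At a point where $|B|$ is largest, a nonreal $\zeta_j$ would make eq. (11) strict and contradict eq. (10). So every $\zeta_j$ is real, and $w(s_j)=1$ for each $j$.

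The minimum in eq. (8) then vanishes at $\beta=s_j$, which means that $e^{-s_jt}\in V$ and hence $e^{-s_jt}\in M$. These $N$ kernels are independent, so they span $M$. This completes the proof of Theorem 1.

The standard expansion of $\operatorname{dn}$ makes the spacing visible:

$$s_j=\frac{\pi b}{2K'}\sum_{n\in\mathbb Z}\operatorname{sech}\big[(j-\tfrac12-2nN)h\big].$$

At fixed $h$, the ratio $s_j/s_{j+1}$ tends to $e^h$ as $j$ and $N-j$ grow. The standard bounds on $K/K'$ give $\ln(b/a)<Nh<\ln(4b/a)$. The optimum thus approaches the geometric spacing of [1], with corrections at the two ends.

## 3. A self-sufficient memory for all timescales

Let the **ladder** $\mathcal L_h$ store $\mathbf t(s_0e^{nh})$ for all integers $n$, where $s_0>0$ is arbitrary. We consider first signals of unknown structure, and then exactly scale-free signals.

### 3.1 Signals of unknown structure and dimension

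Call a signal with any finite number of components **relaxational** if

$$S(\omega)=S_\infty+\int_{(0,\infty)}\frac{2\lambda}{\lambda^2+\omega^2}\,d\mu(\lambda),$$

where $S_\infty$ and $\mu$ are real, symmetric and positive semidefinite, and $\int\operatorname{tr}S/(1+\omega^2)<\infty$. Apart from white noise, the covariance is $\int e^{-\lambda|t|}d\mu$. The power laws $|\omega|^{-2d}$ with $0<d<1/2$ are examples. Each component is fed to its own copy of the ladder.

**Theorem 2.** *In every dimension, the supremum of $R(\mathcal L_h,S)$ over relaxational Gaussian signals is $1/(1-\kappa(h)^2)$.*

The Blaschke product of the ladder satisfies

$$|B(s_0e^u)|=\prod_{n\in\mathbb Z}\left|\tanh\frac{u-nh}2\right|.$$

Between neighboring nodes its logarithm is concave and symmetric about the midpoint. Its maximum is therefore the first product in eq. (4).

The lower bound in section 2.1 applies unchanged to this infinite product, and the signals (7) are relaxational. Independent copies give the lower bound in higher dimensions.

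The upper bound in section 2.1 also holds when $Q_0$ is a positive definite matrix and $\nu$ is a positive semidefinite matrix measure, both real and symmetric. We only need to read $H(x,v)$ as $\int\frac\lambda2\hat x^{\mathsf T}d\nu\,\hat v$, since $B$ is scalar. Appendix A passes from compact sets of rates to all relaxational signals and completes the proof.

For $h=\ln2$, the spacing used in [1], the price is below $1+3\times10^{-6}$. By Theorem 1(c), no finite linear memory can give the guarantee of Theorem 2 on $\mathcal C([a,b])$ with fewer than $\ln(b/a)/h$ nodes.

If both the targets and the forecasts are linear, only second moments enter and Gaussianity can be dropped. By the spectral theorem, this linear version covers all centered square-integrable observables of stationary ergodic reversible Markov processes in continuous time.

The results also transfer to discrete time. The variables $X(\ell_n)$, with $\hat\ell_n=\sqrt2(1-s)^n/(1+s)^{n+1}$ on the imaginary axis, form a stationary sequence with spectrum $S(\tan\frac\theta2)$. Those with $n\ge0$ span $\mathcal P$, and those with $n<0$ span $\mathcal F$. The rate $s$ becomes the leak factor $(1-s)/(1+s)$. The ARFIMA series of [1] corresponds to the relaxational spectrum $((1+\omega^2)/4\omega^2)^d$.

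### 3.2 Scale-free signals

Suppose now that $S=|\omega|^{-2d}$ with $0<d<1/2$, and that the designer of the memory knows $d$. Write $\sigma=\sin\pi d$.

A memory is **periodic with mean spacing $h$** if, for some $N$, it is generated by $N$ arbitrary elements of $\mathcal P$ and their time dilations by the powers of $e^L$, where $L=Nh$. A self-sufficient periodic memory has rates $e^{u_j+nL}$, with $1\le j\le N$, $n\in\mathbb Z$ and $|\operatorname{Im}u_j|<\pi/2$. As before, the list is invariant under conjugation and may have repetitions.

**Theorem 3.** *For this Gaussian signal, every periodic linear memory with mean spacing $h$ satisfies*

$$R(M,S)\ge\left(1-\frac{\sin^2\pi d}{\cosh^2(\pi^2/h)}\right)^{-1}.$$

*The ladder $\mathcal L_h$ attains equality for every $h$ and $d$. Up to the choice of $s_0$, no other self-sufficient periodic memory does.*

We work in logarithmic time. Partial fractions, together with $\int S(\omega)\frac{s}{s^2+\omega^2}\frac{d\omega}{2\pi}=\frac{s^{-2d}}{2\cos\pi d}$, give

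$$E\,\mathbf t(s)\mathbf t(s')=\frac{s^{-2d}+s'^{-2d}}{2\cos(\pi d)(s+s')},\qquad E\,\mathbf t(s)\mathbf y(s')=\frac{s^{-2d}-s'^{-2d}}{2\cos(\pi d)(s'-s)}.$$

Let $P(u)$ and $F(u)$ be $\mathbf t(e^u)$ and $\mathbf y(e^u)$ multiplied by $\sqrt{2\cos\pi d}\,e^{(d+1/2)u}$. They are jointly stationary in $u$. Each has covariance $\cosh(du)/\cosh(u/2)$, and their cross-covariance is $\sinh(du)/\sinh(u/2)$. The Fourier transforms of these two functions are

$$G(\xi)=\frac{2\pi\cos\pi d\,\cosh\pi\xi}{\cosh^2\pi\xi-\sigma^2}\qquad\text{and}\qquad\rho(\xi)G(\xi),\quad\text{where }\rho(\xi)=\sigma\operatorname{sech}\pi\xi .$$

Identify the complexified past with $L^2(d\xi/2\pi)$ by $P(u)\mapsto e^{i\xi u}\sqrt G$, and do the same for the future. The formula extends analytically to $|\operatorname{Im}u|<\pi/2$. Projection from the future onto the past becomes multiplication by $\rho$.

Group the frequencies into fibers $\xi_k=\phi+2\pi k/L$, $k\in\mathbb Z$. A periodic memory consists of the functions whose restriction to almost every fiber lies in the span $M_\phi$ of the restrictions of its generators [7]. In particular, $\dim M_\phi\le N$.

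Let $\Pi$ project onto $M_\phi^\perp$. A target $g$ in this fiber has

$$e_{\mathcal P}=\|(1-\rho^2)^{1/2}g\|_2^2,\qquad e_M-e_{\mathcal P}=\|\Pi\rho g\|_2^2 .$$

Let $\gamma_1(\phi)\ge\gamma_2(\phi)\ge\cdots$ be the canonical correlations between past and future after regression on the memory. By the last display, the numbers $\gamma_j^2/(1-\gamma_j^2)$ are the eigenvalues of $\rho^2/(1-\rho^2)$ compressed to $M_\phi^\perp$. Substituting $x=(1-\rho^2)^{1/2}v$ in the min–max principle shows that the $\gamma_j^2$ are the eigenvalues of $\rho^2$ compressed to

$$W_\phi=(1-\rho^2)^{-1/2}M_\phi^\perp.$$

The price is the essential supremum of $1/(1-\gamma_1(\phi)^2)$.

*Lower bound.* The space $W_\phi$ has codimension at most $N$, so it contains a nonzero vector supported on $\xi_0,\dots,\xi_N$. Hence $\gamma_1(\phi)\ge\min_{0\le k\le N}\rho(\xi_k)$. As $\phi\to-\pi/h$, this minimum tends to $\sigma\operatorname{sech}(\pi^2/h)$, which proves the inequality.

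*Equality for the ladder.* By dilation we may take $s_0=1$, and we take $L=h$. Since $(1-\rho^2)G\propto\operatorname{sech}\pi\xi$, the space $W_\phi$ is the orthogonal complement of the vector $(\sqrt{\operatorname{sech}\pi\xi_k})_k$.

For $\phi\notin(\pi/h)\mathbb Z$, each interval $((j-1)\pi/h,\,j\pi/h)$ contains exactly one $|\xi_k|$. The compression then has exactly one eigenvalue between each pair of consecutive values of $\rho(\xi_k)^2$, and no others. Writing an eigenvalue as $\sigma^2\operatorname{sech}^2\pi\eta$, its equation is

$$\sum_k\frac{\operatorname{sech}\pi\xi_k}{\operatorname{sech}^2\pi\xi_k-\operatorname{sech}^2\pi\eta}=0,$$

or equivalently

$$\sum_k\left[\frac1{\sinh\pi(\xi_k-\eta)}-\frac1{\sinh\pi(\xi_k+\eta)}\right]=0 .$$

When $\eta=j\pi/h$, we have $\xi_k+\eta=\xi_{k+j}-\eta$, and the two absolutely convergent sums cancel. This accounts for every eigenvalue. Thus, for almost every $\phi$,

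$$\gamma_j(\phi)=\frac{\sin\pi d}{\cosh(j\pi^2/h)},\qquad j=1,2,\dots \tag{12}$$

*Uniqueness.* For a self-sufficient memory, put $c_k=\bar v_k\sqrt{\operatorname{sech}\pi\xi_k}$. Then $v\in W_\phi$ exactly when $f(z)=\sum_kc_ke^{i\xi_kz}$ vanishes at the $u_j$, with multiplicity. The Rayleigh quotient of $\rho^2$ becomes

$$\sigma^2\,\frac{\sum_k|c_k|^2\operatorname{sech}\pi\xi_k}{\sum_k|c_k|^2\cosh\pi\xi_k}. \tag{13}$$

The coefficients $c_0,\dots,c_N$ of the polynomial $\prod_j(\zeta-e^{2\pi iu_j/L})$ are admissible for every $\phi$. At $\phi=-\pi/h$, their quotient exceeds $\sigma^2\operatorname{sech}^2(\pi^2/h)$ unless $c_1=\dots=c_{N-1}=0$. By continuity, any excess persists on an interval of $\phi$.

Equality therefore forces the polynomial to be $\zeta^N+c_0$. The $u_j$ are then equally spaced by $h$ modulo $L$ and share one imaginary part. Conjugation symmetry makes that part zero. This proves Theorem 3.

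With one node per octave, the price in Theorem 3 is below $1+2\times10^{-12}$ for every $d$.

### 3.3 Information loss

The price measures the worst target. The question in [1] was phrased in terms of total predictive information, which involves all the $\gamma_j$. We define the information lost per unit of logarithmic time by the usual spectral formula for a Gaussian conditional mutual information rate,

$$\mathcal I(M)=-\frac12\int_0^{2\pi/L}\sum_j\ln\big(1-\gamma_j(\phi)^2\big)\frac{d\phi}{2\pi}.$$

**Theorem 4.** *For the signal of Theorem 3,*

$$\mathcal I(\mathcal L_h)=-\frac1{2h}\sum_{j\ge1}\ln\left(1-\frac{\sigma^2}{\cosh^2(j\pi^2/h)}\right).$$

*Every self-sufficient periodic memory with mean spacing $h$ satisfies*

$$\mathcal I(M)\ge\frac{\sigma^2}{2h\sinh^2\chi},\qquad\text{where }\chi>0\text{ solves }\chi\tanh\chi=\pi^2/h.$$

The first formula follows from eq. (12), and Appendix B proves the second. Since $-\ln(1-\sigma^2\operatorname{sech}^2y)\le\sigma^2/\sinh^2y$, they give

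$$\frac{\mathcal I(\mathcal L_h)}{\mathcal I(M)}\le\sum_{j\ge1}\frac{\sinh^2\chi}{\sinh^2(j\pi^2/h)}=1+O\big(h^{-1}e^{-2\pi^2/h}\big)\qquad(h\to0).$$

At $h=\ln2$ the sum is less than $1+3\times10^{-11}$. At this density, no periodic arrangement of integrators, chains and damped oscillators can reduce the information loss by a noticeable fraction.

## 4. Forecasting with shift registers and bins

Because eq. (8) applies to every linear memory, it lets us compare the optimum with the two alternatives considered in [1]. Suppose we require $R(M,[a,b])\le1+\varepsilon$.

*Optimal bank:* By Theorem 1 and eq. (4), it suffices to take

$$N\ge\pi^{-2}\ln(4b/a)\,\ln(4+4/\varepsilon).$$

*Shift register:* Let the memory hold averages over the latest $N$ cells of width $\delta$. Every $\psi\in V$ is linear on each cell and vanishes beyond $N\delta$. If $\psi$ has mean $\bar\psi$ and increment $\Delta$ on a cell, that cell contributes

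$$\int(\psi'^2+\beta^2\psi^2)=\frac{\Delta^2}\delta\Big(1+\frac{\beta^2\delta^2}{12}\Big)+\beta^2\delta\bar\psi^2\ge\beta\,|2\Delta\bar\psi|\sqrt{1+\beta^2\delta^2/12}.$$

Here $2\Delta\bar\psi$ is the increment of $\psi^2$. When $\psi(0)=1$, the total is therefore at least $\beta\sqrt{1+\beta^2\delta^2/12}$. The boundary values $\psi(0)=1$ and $\psi(N\delta)=0$ also force it to be at least $\beta\coth(\beta N\delta)$. Using the first bound at $\beta=b$ and the second at $\beta=a$ in eqs. (8) and (9), we obtain

$$N\ge\frac ba\,\frac{\ln(1+1/\varepsilon)}{\sqrt{192\,\varepsilon(1+\varepsilon)}}.$$

For six decades of rates and $\varepsilon=10^{-3}$, the shift register needs more than fifteen million nodes. Thirteen leaky integrators suffice.

*Bins of arbitrary widths:* Let $N$ bins tile an initial stretch of the past, and choose units so that $1\in[a,b]$. For $u=\psi-e^{-t}$ we have $u(0)=0$, and so

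$$\|\psi'+\psi\|_2^2=\|u'\|_2^2+\|u\|_2^2\ge\|\psi'+e^{-t}\|_2^2.$$

On $[0,1]$, the step function $\psi'$ has at most $N+1$ pieces. A piece of length $\delta$ contributes at least $e^{-2}\delta^3/12$ to the last norm. Hence

$$R(M,[a,b])-1\ge\frac1{24e^2(N+1)^2}.$$

Whatever the widths, the excess price of bin averages falls at best like $N^{-2}$, while that of the optimal bank falls exponentially. The leaky integrators, introduced in [1] as a stand-in for an ideal buffer of bins, are therefore better than that buffer.

## 5. Discussion

Self-sufficiency looks like a constraint that should cost accuracy. In Theorem 1 it costs nothing, and every memory that lacks it is strictly suboptimal on an interval of rates. The optimal object is the sampled Laplace transform itself. The approximate inversion used in [1] is a linear readout of those samples and adds no predictive information.

### 5.1 Earlier work on linear memories

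Several results establish that compact linear memories can be accurate. Spectral filtering [8] supplies a fixed set of features for learning symmetric linear dynamical systems. Cao [2] argues for geometric decay rates through the exponential order of approximation of power-law kernels. Song [3] proves that the best one-step excess error of an $N$-state linear predictor for a fractional signal is $e^{-\Theta(\sqrt N)}$. These results concern approximation rates or regret. Theorem 1 gives the exact value and the unique optimizer, among all linear summaries, for a multiplicative guarantee over all targets. Polynomial memories [9] optimize reconstruction of the past, and Marzen [10] showed that reconstruction and prediction can favor very different networks.

The closest exact results that we know come from approximation theory. Rational orthonormal bases are optimal in the sense of $n$-widths for balls of analytic transfer functions [11], and point samples attain $n$-widths for totally positive kernels [12]. Those problems use a fixed norm, whereas in Theorem 1 the unknown signal determines both the norm and the benchmark. Theorem 3 can be viewed as an $n$-width result in the spirit of [12]. Blaschke products are also known to bound the relative error of rational interpolants of Markov functions [13].

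The proofs use several established ideas. The angle between past and future, and its relation to Hankel operators, go back to [14,15]. The extremal role of Blaschke products for a single Hankel operator is due to Adamyan, Arov and Krein [16]. The positivity of $H$ is a form of reflection positivity. That a discretization of $\psi''=\beta^2\psi$ gives a rational approximation to the square root, which Zolotarev's theorem optimizes, underlies the optimal grids of Ingerman, Druskin and Knizhnerman [17]. Section 2.2 shows that every linear memory induces such a discretization. The fiber decomposition and the possibility of flat bands for dilation-periodic Hankel operators appear in Pushnitski and Sobolev [18], and eq. (12) is an instance of that phenomenon.

### 5.2 Open issues

The lower bounds allow arbitrary readouts, but they concern linear encodings. A nonlinear memory could devote some nodes to learning the signal and retune the rest. Noise in the nodes and the cost of learning the readout are also outside our analysis, as are signals with sharp spectral peaks away from zero frequency, such as the sunspot series in [1].

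Theorem 4 falls short of exact optimality. We conjecture that the ladder minimizes $\mathcal I$ among self-sufficient periodic memories at every density, but we have proved this only up to the explicit factor in section 3.3.

## 6. Conclusion

For Gaussian signals whose prediction kernel mixes relaxations from a known interval of rates, the best general purpose linear memory is unique. It consists of leaky integrators with asymptotically geometric spacing. The infinite geometric ladder extends the same guarantee to all relaxational Gaussian signals, and for power-law spectra it is exactly optimal among periodic linear memories. In these precise senses, the memory proposed by Shankar and Howard is optimal.

## Appendix A: Removing the bounds on the rates

Let $S$ be relaxational, and discard combinations of components that vanish identically. Regard $S$ as a function of $z=\omega^2$. For each vector $v\ne0$, the function $v^*Sv$ is analytic off $(-\infty,0]$, is positive for $z>0$, and has nonpositive imaginary part in the upper half-plane. It has no zeros in its domain, so $S$ is invertible there.

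It follows that $v^*S^{-1}v$ is positive for $z>0$ and has nonnegative imaginary part in the upper half-plane. Any such analytic function has a unique representation $q_0+q_2z+\int z(z+\lambda^2)^{-1}d\nu$ with $q_0,q_2,\nu\ge0$ [19, Theorem 6.2]. Polarization gives

$$S(\omega)^{-1}=Q_0+Q_2\omega^2+\int_{(0,\infty)}\frac{\omega^2}{\omega^2+\lambda^2}\,d\nu(\lambda),$$

with real, symmetric, positive semidefinite coefficients. Define

$$Q^\epsilon(\omega)=\frac{Q_0\,\omega^2}{\omega^2+\epsilon^2}+\frac{Q_2\,\omega^2}{1+\epsilon^2\omega^2}+\int_{[\epsilon,1/\epsilon]}\frac{\omega^2}{\omega^2+\lambda^2}\,d\nu(\lambda).$$

For $\omega\ne0$, this increases to $S^{-1}$ as $\epsilon\downarrow0$. Also $Q^\epsilon(\omega)\ge\min(1,\omega^2)Q^\epsilon(1)$. Thus for small $\epsilon$, the spectra $S^\epsilon=(Q^\epsilon)^{-1}$ decrease to $S$ and are bounded by a fixed multiple of $1+\omega^{-2}$.

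Let $g$ and $f$ be the kernels of finite combinations of the $\mathbf y(s)$ and of the $\mathbf t(s)$, respectively. Assume for now that $\hat g(0)=\hat f(0)$, so that $\operatorname{Var}_{S^\epsilon}X(g-f)$ is finite. Fix $R'>1/(1-\kappa(h)^2)$. The Blaschke product converges locally uniformly, so a sufficiently long finite section $M'$ of the ladder has price at most $R'$ on $\mathcal C([\epsilon,1/\epsilon])$.

The spectrum $S^{\epsilon,\delta}=(Q^\epsilon+\delta I)^{-1}$ belongs to that class for $\delta>0$. Hence some $f_\delta\in M'$ satisfies

$$\operatorname{Var}_{S^{\epsilon,\delta}}X(g-f_\delta)\le R'\operatorname{Var}_{S^\epsilon}X(g-f).$$

For $\delta\le1$ we have $S^{\epsilon,\delta}\ge S^{\epsilon,1}$, so the $f_\delta$ are bounded in the finite-dimensional space $M'$. Pass to a convergent subsequence as $\delta\to0$. Fatou's lemma and $S^\epsilon\ge S$ give, under the true signal,

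$$e_{\mathcal L_h}(X(g))\le R'\operatorname{Var}_{S^\epsilon}X(g-f).$$

By dominated convergence as $\epsilon\to0$, we may replace $S^\epsilon$ by $S$ on the right.

The condition $\hat g(0)=\hat f(0)$ costs nothing. It can be enforced by adding fixed multiples of the components of $\lambda\mathbf t(\lambda)$, whose variance under $S$ tends to zero with $\lambda$. Taking the infimum over $f$ and using density in $g$ gives eq. (1) with $R'$ for linear targets, and hence for all targets. Letting $R'$ decrease proves the upper bound in Theorem 2.

## Appendix B: Information loss of a self-sufficient memory

Let $B(z)$ be the Blaschke product of the rates, written in the variable $z=\ln s$. It is analytic across the closed strip $|\operatorname{Im}z|\le\pi/2$ and has modulus one on both boundary lines. Translation by $L$ preserves its zeros and therefore multiplies it by a constant of modulus one. Thus

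$$B(z)=\sum_\xi B_\xi e^{i\xi z},$$

where $\xi$ runs over a coset of $(2\pi/L)\mathbb Z$. Parseval's identity on the boundary lines, and the argument principle over one period with its $N$ zeros, give respectively

$$\sum_\xi|B_\xi|^2\cosh\pi\xi=1,\qquad\sum_\xi|B_\xi|^2\,\xi\sinh\pi\xi=\frac\pi h. \tag{14}$$

The denominator in eq. (13) is the mean of $|f|^2$ over the two boundary lines. Multiplication by $B$ preserves this norm, and every admissible $f$ is divisible by $B$. The functions $B(z)e^{i\eta z}/\sqrt{\cosh\pi\eta}$, with $\eta$ in the appropriate shifted fiber, therefore form an orthonormal basis of the admissible space. Taking the trace of eq. (13) in this basis,

$$\sum_j\gamma_j(\phi)^2=\sigma^2\sum_{\eta,\xi}|B_\xi|^2\operatorname{sech}\pi\eta\,\operatorname{sech}\pi(\xi+\eta).$$

Integration over $\phi$ turns the sum over $\eta$ into an integral over the real line, and

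$$\int\operatorname{sech}\pi\eta\,\operatorname{sech}\pi(\xi+\eta)\,d\eta=\frac{2\xi}{\sinh\pi\xi}.$$

Put $x=\pi|\xi|$ and $p_\xi=|B_\xi|^2\cosh x$. Since $-\ln(1-t)\ge t$,

$$\mathcal I(M)\ge\frac{\sigma^2}{2\pi^2}\sum_\xi p_\xi\,(x\coth x-x\tanh x). \tag{15}$$

By eq. (14), $p$ is a probability distribution under which $x\tanh x$ has mean $\pi^2/h$.

We claim that $x\coth x$ is a convex function of $x\tanh x$. With $t=2x$, its slope is

$$\frac{\cosh t+1}{\cosh t-1}\cdot\frac{\sinh t-t}{\sinh t+t}.$$

The logarithmic derivative of this slope has the sign of

$$t\sinh t\cosh t+t^2-2\sinh^2t=\sum_{n\ge3}\Big(\frac n2-1\Big)\frac{(2t)^{2n}}{(2n)!}>0,$$

which proves the claim. By Jensen's inequality, the sum in eq. (15) is at least

$$\chi\coth\chi-\chi\tanh\chi=\frac{\pi^2}{h\sinh^2\chi}.$$

This completes the proof of Theorem 4.

## References

1. K. H. Shankar and M. W. Howard, Optimally fuzzy temporal memory, arXiv:1211.5189; *J. Mach. Learn. Res.* 14 (2013).
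2. Y. Cao, Optimal decay spectra for linear recurrences, arXiv:2604.07658 (2026).
3. Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816 (2026).
4. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
5. N. I. Akhiezer, *Elements of the Theory of Elliptic Functions* (AMS, 1990); E. Wachspress, *The ADI Model Problem* (Springer, 2013).
6. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
7. C. de Boor, R. DeVore and A. Ron, The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$, *J. Funct. Anal.* 119 (1994).
8. E. Hazan, K. Singh and C. Zhang, Learning linear dynamical systems via spectral filtering, *NeurIPS* (2017).
9. A. Gu, T. Dao, S. Ermon, A. Rudra and C. Ré, HiPPO: recurrent memory with optimal polynomial projections, *NeurIPS* (2020).
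10. S. Marzen, The difference between memory and prediction in linear recurrent networks, arXiv:1706.09382 (2017).
11. T. Oliveira e Silva, A $n$-width result for the generalized orthonormal basis function model, *Proc. 13th IFAC World Congress* (1996).
12. A. A. Melkman and C. A. Micchelli, Spline spaces are optimal for $L^2$ $n$-width, *Illinois J. Math.* 22 (1978).
13. B. Beckermann, J. Bisch and R. Luce, On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices, *Numer. Algorithms* 91 (2022).
14. H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960).
15. N. P. Jewell and P. Bloomfield, Canonical correlations of past and future for time series: definitions and theory, *Ann. Statist.* 11 (1983).
16. V. M. Adamyan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR Sbornik* 15 (1971).
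17. D. Ingerman, V. Druskin and L. Knizhnerman, Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems, *Comm. Pure Appl. Math.* 53 (2000).
18. A. Pushnitski and A. Sobolev, Hankel operators with band spectra and elliptic functions, arXiv:2307.09242 (2023).
19. R. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).
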